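# When Does a Learned Gaussian Process Generalize? A Stone Theorem for the Rényi Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rényi α-ELBO of Yue and Al Kontar joins the marginal likelihood of a Gaussian process ($\alpha=0$) to the sparse variational bound ($\alpha=1$). We determine exactly which members of this family generalize. Let the amplitude, length-scales, noise variance and locations of $M$ inducing points all be learned from $N$ observations, with a squared exponential or Matérn kernel. The resulting predictor is consistent for every distribution with bounded inputs and square-integrable response if and only if $M+(1-\alpha)N$ tends to infinity and is $o(N)$. A fixed order $\alpha<1$ tolerates conditional noise variances below $1/(1-\alpha)$ times their average, and this threshold is sharp. Below the threshold, the predictor adapts to Hölder smoothness at the minimax rate, up to logarithms. The main tool is a logarithm-free bound on the amount of noise that freely optimized inducing points can fit.

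**Keywords:** Gaussian process, Rényi α-divergence, variational inference, universal consistency, misspecification

## 1 Introduction

Gaussian process ($\mathcal{GP}$) regression is a standard tool in spatial statistics, computer experiments and machine learning [Rasmussen and Williams, 2006]. Part of its appeal is that it needs no validation set. The hyperparameters are learned by maximizing the marginal likelihood or the variational bound of Titsias [2009]. The bound is usually regarded as a cheap substitute, to be made as tight as the budget allows.

Yue and Al Kontar [2021] questioned this view. With $K_{ff}$ the covariance matrix and $Q_{ff}$ its Nyström approximation from $M$ inducing points, their α-ELBO is

$$\mathcal L_\alpha=\log\mathcal N\big(Y\mid 0,\ \sigma^2I+(1-\alpha)K_{ff}+\alpha Q_{ff}\big)-\frac{\alpha}{2(1-\alpha)}\log\Big|I+\frac{1-\alpha}{\sigma^2}(K_{ff}-Q_{ff})\Big|. \tag{1}$$

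It equals the marginal log-likelihood at $\alpha=0$, and its limit at $\alpha=1$ is Titsias's bound. In their experiments intermediate orders predicted best, and they argued that looseness acts as a regularizer. Their theorems concern the distance to the exact posterior at fixed hyperparameters. They left open whether the learned hyperparameters generalize.

We answer this question with a necessary and sufficient condition. The $\mathcal{GP}$ learned from (1) is *universally consistent*, meaning consistent under every data distribution, exactly when

$$M+(1-\alpha)N\to\infty\qquad\text{and}\qquad\frac{M+(1-\alpha)N}{N}\to0. \tag{2}$$

This has the form of Stone's condition $k\to\infty$, $k/N\to0$ for $k$ nearest neighbours [Stone, 1977]. In particular, the sparse variational $\mathcal{GP}$ with $M\to\infty$ and $M=o(N)$ is universally consistent. It loses this property if the bound is tightened, either by taking $M$ proportional to $N$ or by fixing $\alpha<1$. Condition (2) is the limiting case of a finer theorem, which identifies $1/(1-\alpha)$ as the exact amount of heteroscedasticity that the objective tolerates.

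### 1.1 Organization

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 states the characterization, Sec. 5 explains the mechanism, and Sec. 6 gives rates. Sec. 7 concludes. All proofs are in the appendix.

## 2 Related Work

Four lines of work are relevant.

**First**, $\mathcal{GP}$ regression is well understood when the kernel is given [Choi and Schervish, 2007, Koepernik and Pfaff, 2021], including under misspecified likelihoods [Wynne et al., 2021]. Kernel methods are universally consistent when regularization is prescribed or validated [Steinwart and Christmann, 2008]. Rates for marginal likelihood tuning assume a correct noise model [Szabó et al., 2013, Rousseau and Szabó, 2017]. Bachoc [2018] treats misspecified covariance estimation on increasing domains.

**Second**, the theory of sparse $\mathcal{GP}$s asks how many inducing variables are enough [Burt et al., 2020, Nieman et al., 2022]. The closest result to ours is that of Nieman and Szabó [2025], who prove adaptive contraction rates for variationally selected hyperparameters. They assume Gaussian noise of known constant variance, a finite hyperparameter grid, and spectral inducing variables. We assume no noise model, optimize all parameters continuously, and obtain conditions that are also necessary. Xun [2026] compares response-dependent inducing points with general inducing functionals for approximating a given posterior.

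**Third**, Grünwald and van Ommen [2017] showed that Bayesian linear regression can fail under heteroscedastic noise, and that tempering can repair it. Our counterexample borrows their device of placing many "easy" observations at one input. Fractional posteriors are analysed by Bhattacharya et al. [2019].

**Lastly**, the merits of looser or intermediate objectives have been studied by Bauer et al. [2016], Bui et al. [2017] and Rainforth et al. [2018]. To our knowledge, no earlier result characterizes the $\mathcal{GP}$ objectives that yield consistent predictions.

## 3 Notation and Brief Review

**Data.** The pairs $(x_i,y_i)$, $i\le N$, are independent draws from a law $P$ on $[0,1]^D\times\mathbb R$ with $\mathbb Ey^2<\infty$. Put $f_0(x)=\mathbb E[y\mid x]$, $\xi_i=y_i-f_0(x_i)$ and $\sigma_0^2=\mathbb E\xi_i^2$. The *heteroscedasticity ratio* is

$$\Lambda(P)=\operatorname{ess\,sup}\operatorname{Var}(y\mid x)/\sigma_0^2\in[1,\infty],$$

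with $\Lambda(P)=\infty$ if $\sigma_0=0$. For $1<\Lambda<\infty$ let $\mathcal P_\Lambda=\{P:\Lambda(P)<\Lambda\}$, and let $\mathcal P_\infty$ contain all $P$.

A predictor $h$ is *consistent* if

$$\operatorname{err}(h)=\int\min\{1,|h-f_0|^2\}\,dP_x$$

tends to zero in probability. If $|y|\le1$, the excess test error of $h$ clipped to $[-1,1]$ is at most $4\operatorname{err}(h)$.

**Model.** The base kernel $k_0$ satisfies $k_0(0)=1$. It is either the squared exponential (SE) kernel $e^{-|x|^2/2}$, or the Matérn kernel with spectral density proportional to $(1+|\omega|^2)^{-\nu-D/2}$. We assume that $\nu>0$ is not an integer, which covers $\nu=1/2,3/2,5/2$. The reproducing kernel Hilbert space (RKHS) of $k_0$ on $\mathbb R^D$ is denoted by $H$.

The prior covariance is $v\,k_0((x-x')/\ell)$, with one length-scale per coordinate. The parameter $\theta=(\sigma^2,v,\ell,Z)$ ranges over

$$\sigma^2\ge1/T,\qquad0\le v\le T,\qquad\ell\in[1/T,T]^D,\qquad Z\subset\mathbb R^D,\ |Z|\le M.$$

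Here $T\ge N^3$ is any sequence with $\log T=o(N)$. The sequences $\alpha=\alpha_N\in[0,1]$ and $M=M_N\ge0$ are deterministic. A *near-maximizer* is an estimator $\hat\theta$ with $\sup_\theta\mathcal L_\alpha(\theta)-\mathcal L_\alpha(\hat\theta)=o_P(N)$.

**Normalization.** Put $t=1-\alpha$, $w=v/\sigma^2$ and $k(x,x')=w\,k_0((x-x')/\ell)$. Define

$$q(x,x')=k(x,Z)k(Z,Z)^{+}k(Z,x'),\qquad r=k-q,\qquad b=q+t\,r,$$

and let $K,Q,R,B$ be the matrices of these kernels at the training inputs. Then $-2\mathcal L_\alpha=N\log2\pi+\Phi$, where

$$\Phi=N\log\sigma^2+\frac F{\sigma^2}+\Pi,\qquad F=Y^T(I+B)^{-1}Y,\qquad\Pi=\log|I+B|+\frac\alpha t\log|I+tR|. \tag{3}$$

Expressions divided by $t$ are read as limits at $t=0$. We write $\|h\|_k$ for the RKHS norm of $k$, and $\|h\|_X^2=\sum_ih(x_i)^2$.

**Prediction.** Three predictors are attached to $\hat\theta$:

$$\hat f^b=b(\cdot,X)(I+B)^{-1}Y,\qquad\hat f^k=k(\cdot,X)(I+K)^{-1}Y,\qquad\hat f^q=q(\cdot,X)(I+B)^{-1}Y.$$

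Our main object is $\hat f^b$, the posterior mean under the covariance appearing in (1). It is the exact $\mathcal{GP}$ mean at $\alpha=0$ and Titsias's mean at $\alpha=1$. The predictor $\hat f^k$ is the exact mean with the learned hyperparameters. The predictor $\hat f^q$ is the rank-$M$ variational mean used by Yue and Al Kontar.

## 4 When the α-ELBO Generalizes

**Theorem 1.** *Let $1<\Lambda\le\infty$, and consider the conditions*

$$\text{(A)}\ \ M/N\to0,\qquad\text{(B)}\ \ \limsup\,(1-\alpha)\le1/\Lambda,\qquad\text{(C)}\ \ M+(1-\alpha)N\to\infty.$$

*(i) Suppose that all three hold. For every $P\in\mathcal P_\Lambda$ and every near-maximizer, $\hat f^b$ and $\hat f^k$ are consistent, and $\hat\sigma^2\to\sigma_0^2$ in probability.*

*(ii) Suppose that one of them fails. Then there are $c>0$, a subsequence, and a law $P\in\mathcal P_\Lambda$ with bounded response and smooth $f_0$, such that every near-maximizer satisfies $\Pr\{\operatorname{err}(\hat f^b)\ge c\}\to1$ along the subsequence. If (A) or (B) fails, the same holds for $\hat f^k$ and $\hat f^q$.*

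Part (i) is proved in Appendix E and part (ii) in Appendix F.

### 4.1 Consequences

**Corollary 2.** *For the predictor $\hat f^b$:*

1. *Universal consistency holds if and only if (2) holds.*
2. *Titsias's sparse variational $\mathcal{GP}$ is universally consistent if and only if $M\to\infty$ and $M/N\to0$.*
3. *For fixed $\alpha<1$ and $M=o(N)$, consistency holds on all of $\mathcal P_\Lambda$ if and only if $\Lambda\le1/(1-\alpha)$.*

The order $\alpha=1/2$, favoured in the experiments of Yue and Al Kontar, therefore tolerates any noise whose conditional variance is bounded by a constant below twice its average. The marginal likelihood has no such margin.

**Remark.** Part (i) extends to $\hat f^q$ when $\sigma_0>0$ and $(1-\alpha)N$ is bounded. It cannot extend to all near-maximizers when $(1-\alpha)N\to\infty$, because some of them have $Z=\emptyset$ and hence $\hat f^q=0$. See Appendix E.1.

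## 5 Why a Looser Bound Helps

We first explain the threshold informally. Take $M=0$ and $f_0=0$, and let $\lambda_i$ be the eigenvalues of $K$. After optimizing $\sigma^2$, the objective is, up to a constant,

$$N\log F+\frac1t\sum_i\log(1+t\lambda_i).$$

The mean of $F$ is proportional to $\sum_ip_i/(1+t\lambda_i)$. Here $p_i$ is the share of the noise variance in the $i$-th eigendirection, which is at most about $\Lambda(P)/N$. By Jensen's inequality, fitting noise lowers the first term by at most $\Lambda(P)\sum_i\log(1+t\lambda_i)$. The second term charges $1/t$ times the same sum. Fitting noise is thus unprofitable when $t\Lambda(P)<1$. This resembles the minimal penalty phenomenon of Birgé and Massart [2007].

Inducing points threaten this argument, because their span is exempt from the factor $1/t$ and is chosen after seeing $Y$. A single arbitrary inducing functional could be aligned with the whole fitted noise. Point evaluations cannot do this, however they are placed or clustered. Let $P_Z$ be the projection in $H$ onto the span of $k_0(\cdot-z)$, $z\in Z$.

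**Proposition 3.** *For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, $k_0$ and $D$, with the following property. If $g_1,\dots,g_n\in H$ have Gram matrix $\Gamma\preceq I$, and $\gamma_i$ are independent standard normal variables, then*

$$\mathbb E\sup_{Z\subset\mathbb R^D,\ |Z|\le M}\Big\|P_Z\sum_i\gamma_ig_i\Big\|_H^2\le\epsilon\operatorname{Tr}\Gamma+C_\epsilon M.$$

The proof is in Appendix B. The absence of a logarithm is what makes $M=o(N)$ sufficient in Theorem 1.

## 6 Rate of Convergence

The looseness required by Theorem 1 costs little.

**Theorem 4.** *Let $y$ be bounded, $\sigma_0>0$ and $f_0\in C^\beta([0,1]^D)$, with $\beta<\nu+D/2$ in the Matérn case. The input distribution is arbitrary. Take $T=N^{\log N}$, and suppose that*

$$M=o(N),\qquad(1-\alpha)N\to\infty,\qquad\limsup\,(1-\alpha)\Lambda(P)<1.$$

*If $\mathcal L_\alpha(\hat\theta)\ge\sup\mathcal L_\alpha-1$, then both $\hat f^b$ and $\hat f^k$ satisfy*

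$$\operatorname{err}=O_P\Big((\log N)^{D+5}\Big\{\big((1-\alpha)N\big)^{-2\beta/(2\beta+D)}+\frac MN\Big\}\Big).$$

The proof is in Appendix E.2. For example, take $1-\alpha=1/\log N$ and $M$ polylogarithmic. This single procedure is universally consistent. It also attains the minimax rate $N^{-2\beta/(2\beta+D)}$ up to logarithms, without knowing $\beta$, the input distribution or the noise law.

## 7 Conclusion

The tightness of a $\mathcal{GP}$ objective decides whether the learned model generalizes, and Theorem 1 gives the exact range of tightness that works.

Some cases remain open. We do not treat local maximizers, integer $\nu$, or individual laws on the boundary $\Lambda(P)=1/(1-\alpha)$. We also do not decide when exact maximizers make $\hat f^q$ consistent at a fixed $\alpha<1$. Our counterexamples use input distributions with atoms, and the threshold may differ if inputs must have a regular density.

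# Appendix

Constants $C$ may change between lines. "W.h.p." means with probability tending to one. For symmetrization, contraction and standard concentration inequalities, see Boucheron et al. [2013].

## A Properties of the Objective

For $G\succeq0$ let $d(G)=\operatorname{Tr}\,G(I+G)^{-1}$. Put $\mathrm{df}(\theta)=d(B)+\frac\alpha t\,d(tR)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, and write $\theta_c=(c\sigma^2,v,\ell,Z)$ for $c\ge1$.

**Lemma 1.** *For every $u>0$ with $u\ge t$,*

$$d(K)\le\log|I+K|\le\Pi\le\operatorname{Tr}K,\qquad\mathrm{df}\le\Pi, \tag{4}$$

$$\sum_{i>M}\log(1+u\lambda_i)\le\log|I+uR|\le u\Pi,\qquad\sum_{i>M}\frac{u\lambda_i}{1+u\lambda_i}\le u\,\mathrm{df}, \tag{5}$$

$$\Phi\ge N\log(F/N)+N+\Pi,\qquad\frac{\partial\Phi(\theta_c)}{\partial\log c}\le N-\mathrm{df}(\theta_c). \tag{6}$$

*Moreover, $\mathrm{df}(\theta_c)$ decreases to zero as $c\to\infty$, and $\mathrm{df}(\theta)\le c\,\mathrm{df}(\theta_c)$.*

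*Proof.* Since $K=B+\alpha R$ and $B\succeq tR$, concavity of the log-determinant gives

$$\log|I+K|-\log|I+B|\le\alpha\operatorname{Tr}\,(I+B)^{-1}R\le\tfrac\alpha t\,d(tR).$$

Now (4) follows from $x/(1+x)\le\log(1+x)\le x$.

From $B\succeq tR$ we also get $\Pi\ge t^{-1}\log|I+tR|$ and $\mathrm{df}\ge t^{-1}d(tR)$. Both right-hand sides are nonincreasing in $t$. Since $Q$ has rank at most $M$, we have $\lambda_{i+M}(K)\le\lambda_i(R)$. This gives (5).

The first part of (6) follows by minimizing (3) over $\sigma^2$ with $F$ and $\Pi$ fixed. Passing to $\theta_c$ divides $B$ and $R$ by $c$. Hence $F/\sigma^2$ decreases, and $\partial\Pi/\partial\log c=-\mathrm{df}(\theta_c)$. The remaining claims follow. □

We also use the ridge regression identity $F=\min_h\{\|Y-h\|_X^2+\|h\|_b^2\}$, whose minimizer is $\hat f^b$. Since $b\preceq k$, it gives

$$\|Y-h\|_X^2+\|h\|_k^2\le F\quad\text{for }h\in\{\hat f^b,\hat f^k\}. \tag{7}$$

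Moreover $\|\hat f^q\|_k\le\|\hat f^b\|_k$, because $\hat f^q$ is the projection of $\hat f^b$ onto the span of $k(\cdot,z)$, $z\in Z$.

**The grid.** The map $(\sqrt w,1/\ell)\mapsto\sqrt w\,k_0(\cdot-x/\ell)\in H$ is Hölder continuous on the parameter range, with constant $CT$, uniformly in $x\in[0,1]^D$. For any fixed $j$ there is therefore a deterministic grid of $T^C$ values of $(w,\ell)$ such that rounding to it moves these vectors by at most $T^{-j}$. We take $j$ large, and recall that $N\le T$.

## B Free Inducing Points

Put $g=\sum_i\gamma_ig_i$. The supremum of $\|P_Zg\|_H$ equals the supremum of $\langle h,g\rangle_H$ over unit vectors $h=\sum_{m\le M}a_mk_0(\cdot-z_m)$.

### B.1 Smooth Kernel

We use Hankel forms on Fock space [Janson et al., 1987]. Let $H'$ be the RKHS of $k'(x)=e^{-|x|^2/4}$. Since $k_0=(k')^2$, the assignment

$$k_0(\cdot-z)\mapsto k'(\cdot-z)\otimes k'(\cdot-z)$$

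extends to an isometry $g\mapsto G$ from $H$ into the symmetric Hilbert–Schmidt operators on $H'$. It satisfies $\langle G\phi,\phi'\rangle=\langle g,\phi\phi'\rangle_H$.

The image of $h$ has rank at most $M$ and unit Hilbert–Schmidt norm. Hölder's inequality for Schatten norms gives

$$\langle h,g\rangle_H^2\le(M\operatorname{Tr}G^4)^{1/2}.$$

Let $G_i$ be the image of $g_i$. By Wick's formula and $\operatorname{Tr}(G_iG_jG_iG_j)\le\operatorname{Tr}(G_i^2G_j^2)$,

$$\mathbb E\operatorname{Tr}G^4\le3\operatorname{Tr}\Big(\sum_iG_i^2\Big)^2\le3\Big\|\sum_iG_i^2\Big\|\operatorname{Tr}\Gamma.$$

For multi-indices $j$, the functions $e_j=e^{-|x|^2/4}x^j/\sqrt{2^{|j|}j!}$ and $E_j=e^{-|x|^2/2}x^j/\sqrt{j!}$ are orthonormal bases of $H'$ and $H$. They satisfy $e_je_l=\binom{j+l}j^{1/2}2^{-|j+l|/2}E_{j+l}$. For $\phi=\sum_lc_le_l$, the assumption $\Gamma\preceq I$ gives

$$\sum_i\|G_i\phi\|^2=\sum_j\sum_i\langle g_i,\phi e_j\rangle_H^2\le\sum_j\|\phi e_j\|_H^2=\sum_lc_l^2\sum_j\binom{j+l}j2^{-|j+l|}=2^D\|\phi\|^2.$$

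The expectation in Proposition 3 is therefore at most $(3\cdot2^DM\operatorname{Tr}\Gamma)^{1/2}\le\epsilon\operatorname{Tr}\Gamma+C_\epsilon M$. □

### B.2 Non-smooth Kernel

Here $H$ is the Sobolev space $H^s$ with $s=\nu+D/2$. We have $\langle h,g\rangle_H=\mu(g)$ for the measure $\mu=\sum_ma_m\delta_{z_m}$. We show that $\mu$ essentially sees only $O(M)$ wavelet coefficients, in the spirit of Bernstein inequalities for free-knot splines [Petrushev, 1988].

Fix an integer $p>s+1$ and a large radius $\rho\ge2+\sqrt D$. A *node* is a pair $(j,n)$ with $j\ge0$ and $n\in\mathbb Z^D$, located at $2^{-j}n$. A *bump* at that node is a function $\varphi(2^jx-n)$, where $\|\varphi\|_{C^p}\le1$ and $\varphi$ is supported in the ball of radius $\rho$ about zero. We use two standard facts.

- $H^s$ has a Riesz basis of wavelets $\psi_\lambda$, at most $2^D$ per node, each a bounded multiple of $2^{-j\nu}$ times a bump [Meyer, 1992].
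- For arbitrary bumps $\phi_{j,n}$, we have $\|\sum c_{j,n}2^{-j\nu}\phi_{j,n}\|_{H^s}^2\le C\sum c_{j,n}^2$. No vanishing moments are needed, since $s>0$ [Frazier and Jawerth, 1990, Triebel, 2006].

Let $E_{j,n}=2^{-j\nu}\sup|\mu(\phi)|$, with the supremum over bumps at $(j,n)$. The second fact and duality give $\sum E_{j,n}^2\le C$.

Nodes farther than $\rho2^{-j}$ from $Z$ have $E_{j,n}=0$ and are discarded. For each remaining node, mark a point $z\in Z$ within that distance. Fix an integer $L\ge1$. Call the node *good* if $j\ge L$ and no $z'\in Z$ satisfies

$$2^{-j-L}\le|z'-z|\le4\rho\,2^{L-j}. \tag{8}$$

Call it *bad* otherwise.

**Claim 1.** *There are at most $C_LM$ bad nodes.*

*Proof.* At most $CLM$ remaining nodes have $j<L$. For the others, order $Z$ by farthest-point traversal. Let $r_m$ be the distance from $z_m$ to its predecessors, with $r_1=\infty$. This sequence is nonincreasing.

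Suppose that (8) holds, and put $\Delta=|z-z'|$. Every point of $Z$ is at distance less than $\Delta/2$ from the initial segment $\{z_m:r_m\ge\Delta/2\}$. So $z$ and $z'$ have distinct nearest points in that segment, less than $2\Delta$ apart. The later of the two, $z_m$, satisfies $r_m\in[\Delta/2,2\Delta]$ and $|z_m-z|\le2\Delta$. Given $m$, this leaves $O(L)$ choices of $j$ and $O(2^{LD})$ choices of $n$. □

**Claim 2.** *With $\kappa=\operatorname{dist}(\nu,\mathbb Z)$, we have $\sum_{\rm good}E_{j,n}^2\le C4^{-\kappa L}$, where $C$ does not depend on $L$.*

*Proof.* Let $\phi$ be a bump at a good node, and let $\tau$ be its Taylor polynomial of degree $\lfloor\nu\rfloor$ at $z$. Fix a smooth cutoff $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. Put

$$\phi^+=\tau\cdot\chi(2^{j-L}(\cdot-z)),\qquad\phi^-=(\phi-\tau)\cdot\chi(2^{j+L}(\cdot-z)).$$

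The supports of $\phi,\phi^+,\phi^-$ meet $Z$ only within $2^{-j-L}$ of $z$, where both cutoffs equal one. Hence $\mu(\phi)=\mu(\phi^+)+\mu(\phi^-)$.

The function $\phi^+$ is $C2^{L\lfloor\nu\rfloor}$ times a bump at the node of level $j-L$ nearest to $z$. By Taylor's theorem, $\phi^-$ is $C2^{-L(\lfloor\nu\rfloor+1)}$ times a bump at the node of level $j+L$ nearest to $z$. If $E_+$ and $E_-$ are the values at these two nodes, then

$$E_{j,n}\le C2^{-\kappa L}(E_++E_-).$$

Suppose that two good nodes share their $+$ node, or share their $-$ node. Their marked points are then within $\sqrt D\,2^{L-j}$ of each other, and hence within $2^{-j-L}$ by goodness. So each of the two maps has multiplicity bounded independently of $L$. Square and sum. □

Write $g=\sum g_\lambda\psi_\lambda$. Splitting $\mu(g)=\sum g_\lambda\mu(\psi_\lambda)$ into good and bad nodes and applying Cauchy–Schwarz gives

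$$\mu(g)^2\le C4^{-\kappa L}\|g\|_H^2+C\Big(C_LM\sum_\lambda g_\lambda^4\Big)^{1/2}.$$

The right-hand side does not depend on $h$. Each $g_\lambda$ is Gaussian with variance at most $C$, because $\Gamma\preceq I$. These variances sum to at most $C\operatorname{Tr}\Gamma$, so $\mathbb E\sum g_\lambda^4\le C\operatorname{Tr}\Gamma$. Taking expectations and choosing $L$ large proves Proposition 3. □

## C A Uniform Lower Bound on the Model Fit

**Lemma 2.** *Fix at most $N$ inputs and a vector $f$ with $\|f\|\le T$. Let $\xi$ have independent centred coordinates bounded by $a$, with covariance $\Sigma$. Fix $\epsilon>0$ and $0<u_0\le u\le1$, and put $S=uK(I+uK)^{-1}$. With probability at least $1-1/N$, for all $\theta$ and all $t\le u$,*

$$(f+\xi)^T(I+B)^{-1}(f+\xi)\ge\|\xi\|^2-\operatorname{Tr}(\Sigma S)-\epsilon\,d(uK)-C(M+\log T).$$

*The constant depends only on $k_0,D,a,u_0,\epsilon$.*

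*Proof.* Put $A=(I+uK)^{-1}$, $A'=(I+uK+Q)^{-1}$ and $\Delta=A-A'$. Then

$$(I+B)^{-1}\succeq A'\succeq\tfrac u2A,\qquad0\preceq\Delta\preceq A,\qquad\Delta\preceq AQA.$$

Expand the quadratic form of $A'$, and use $2|\xi^T\Delta f|\le\frac4u\xi^T\Delta\xi+\frac u4f^TAf$. The left-hand side of the lemma is then at least

$$\|\xi\|^2-\xi^TS\xi+\Big(2\xi^TAf+\frac u4f^TAf\Big)-\frac5uW(\xi)^2,\qquad W(\xi)^2=\sup_Z\xi^TAQA\xi. \tag{9}$$

Fix $(w,\ell)$ and $s>0$. Each of the following bounds fails with probability at most $2e^{-s}$.

1. Since $\|S\|\le1$ and $\operatorname{Tr}S^2\le d(uK)$, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] gives $\xi^TS\xi\le\operatorname{Tr}(\Sigma S)+\frac\epsilon2d(uK)+Cs$.

2. Since $\|Af\|^2\le f^TAf$, Hoeffding's inequality shows that the bracket in (9) is at least $-Cs$.

3. We have $W(\xi)=\sup_Z\|P_Z\sum_i\xi_ig_i\|_H$, where $g_i=\sqrt w\sum_jA_{ij}k_0(\cdot-x_j/\ell)$. The Gram matrix is $AKA\preceq S/u$, so $W$ is a $u^{-1/2}$-Lipschitz seminorm. Symmetrization and contraction give $\mathbb EW(\xi)\le a\sqrt{2\pi}\,\mathbb EW(\gamma)$. Proposition 3 and Talagrand's inequality for convex Lipschitz functions now give $\frac5uW(\xi)^2\le\frac\epsilon2d(uK)+C(M+s)$.

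Take $s=C\log T$ and a union bound over the grid. The terms of (9), $\operatorname{Tr}(\Sigma S)$ and $d(uK)$ are all $T^C$-Lipschitz functions of the vectors $\sqrt w\,k_0(\cdot-x_j/\ell)$. Rounding to the grid therefore changes them by $O(1)$. □

Apply Lemma 2 with $u=t=1$, $M=0$ and noise $2\xi$. By the ridge identity, it gives $4\xi^T(h-f)\le\|h-f\|_X^2+\|h\|_k^2+C(d(K)+\log T)$. Hence, w.h.p., for all $w,\ell,h$,

$$\tfrac12\big(\|h-f\|_X^2+\|h\|_k^2\big)\le\|f+\xi-h\|_X^2+\|h\|_k^2-\|\xi\|^2+C(d(K)+\log T). \tag{10}$$

**Lemma 3.** *Let the noise be bounded, with $\operatorname{Var}(y\mid x)\le V$ and $\sigma_0>0$. Fix $u\in(0,1]$ and $\eta>0$ such that $uV\le(1-2\eta)\sigma_0^2$. Suppose that $t\le u$ and $M=o(N)$. Then, w.h.p., every $\theta$ with $\mathrm{df}\le N$ satisfies*

$$F\ge\frac\eta2\|\xi\|^2,\qquad N\log\frac F{\|\xi\|^2}\ge-\Big(1-\frac\eta2\Big)\Pi-C(M+\log T).$$

*Proof.* Let $\Sigma$ be the covariance of $\xi$ given the inputs. Both $\operatorname{Tr}\Sigma/N$ and $\|\xi\|^2/N$ tend to $\sigma_0^2$. Let $v_i$ be the unit eigenvectors of $K$, and put $p_i=v_i^T\Sigma v_i/\operatorname{Tr}\Sigma$. These weights sum to one, and w.h.p. each is at most $(1-\eta)/(uN)$.

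Put $z=\sum_{i>M}p_i\,u\lambda_i/(1+u\lambda_i)$. By (5), $z\le(1-\eta)\,\mathrm{df}/N\le1-\eta$. By Jensen's inequality and (5),

$$-\log(1-z)\le\sum_{i>M}p_i\log(1+u\lambda_i)\le(1-\eta)\Pi/N.$$

We have $\operatorname{Tr}(\Sigma S)\le z\operatorname{Tr}\Sigma+VM$ and $d(uK)\le M+\mathrm{df}$. Apply Lemma 2 conditionally on the inputs, with $\epsilon$ small. W.h.p.,

$$F/\|\xi\|^2\ge1-z-\delta,\qquad N\delta=\tfrac{\eta^2}4\,\mathrm{df}+C(M+\log T).$$

For large $N$ we have $\delta\le\eta/2$, which proves the first claim. The second follows from $\log(1-z-\delta)\ge\log(1-z)-2\delta/\eta$ and $\mathrm{df}\le\Pi$. □

## D From Training Inputs to New Inputs

**Lemma 4.** *W.h.p. the following holds for all $w\le T^2$, $\ell$ and $h$. If $d(K)+\|h\|_k^2+\log T\le m\le N/8$, then*

$$\operatorname{err}(h)\le\frac{\|h-f_0\|_X^2}N+C\sqrt{\frac mN\log\frac Nm},\qquad\operatorname{err}(h)\le\frac{2\|h-f_0\|_X^2}N+C\,\frac{m\log^4N}N.$$

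*Proof.* We use sample compression [Littlestone and Warmuth, 1986]. First fix $(w,\ell)$ on the grid. For an index set $J$, let $r_J$ be the residual kernel of $k$ after conditioning on $(x_j)_{j\in J}$.

*Step 1: a small subset controls all training inputs.* Let $J^*$ maximize $|K_{JJ}|$ over all index sets, with the empty determinant equal to one. Adding an index cannot increase the determinant, so $r_{J^*}(x_i,x_i)\le1$ for all $i$. Removing an index cannot increase it either, so $K_{J^*J^*}^{-1}$ has diagonal entries at most one. Jensen's inequality and interlacing give $|J^*|/2\le d(K_{J^*J^*})\le d(K)$.

*Step 2: complexity for a fixed subset.* Fix an integer $m\in[\log T,N/4]$ and a set $J$ with $|J|\le2m$. Condition on the inputs in $J$, and put $\Omega=\{x:r_J(x,x)\le1\}$. For $\|h\|_k^2\le m$, let $g_h=\min\{1,|h-f_0|\}$ on $\Omega$ and $g_h=1$ elsewhere. We claim that, on any $n=N-|J|$ points, this class has Rademacher complexity

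$$\mathcal R\le C\sqrt{(m/N)\log(N/m)}. \tag{11}$$

Points outside $\Omega$ contribute at most $n^{-1/2}$. On the others, the matrix of $r_J$ has trace at most $N$, so its $(m+1)$-th eigenvalue is at most $N/m$. Let $\mathcal V$ be the span of its top $m$ eigenvectors, the values of $f_0$, and the values of $k(\cdot,x_j)$ for $j\in J$. Then $\dim\mathcal V\le3m+1$. The values of $h-f_0$ can be written as $p+p'$, with $p\in\mathcal V$ and $p'$ in a fixed ellipsoid. On that ellipsoid $\|p'\|^2\le N$, and its Rademacher complexity is at most $\sqrt{mN}/n$.

At most $m$ coordinates of $p'$ exceed $a=\sqrt{N/m}$ in absolute value. On all other coordinates, clipping $p$ to $[-a-1,a+1]$ leaves $\min\{1,|p+p'|\}$ unchanged.

A $[0,1]$-valued class of pseudo-dimension $j$ has an $L^1$ net of radius $\delta$ with at most $(C/\delta)^j$ elements [Haussler, 1995]. So the clipped vectors have a net of radius $m/N$ with at most $(N/m)^{Cm}$ elements. For each element, the Rademacher supremum over $p'$ has mean at most $C\sqrt{m/N}$, by contraction. It is sub-Gaussian with variance proxy $C/N$, by bounded differences. Maximizing over the net proves (11).

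*Step 3: deviation bounds.* The $n$ inputs outside $J$ are still independent. Let $P_n$ be their empirical measure. With probability at least $1-2e^{-s}$, all $g_h$ satisfy

$$Pg_h^2\le P_ng_h^2+C\big(\mathcal R+\sqrt{s/n}\big),\qquad Pg_h^2\le2P_ng_h^2+C\big(\mathcal R^2\log^3n+s/n\big).$$

The first is the usual Rademacher bound. The second is Theorem 1 of Srebro et al. [2010] for the squared loss, with $\mathcal R$ the worst-case complexity bounded in (11).

Take $s=Cm\log(N/m)$ and a union bound over $m$, $J$ and the grid. For $J=J^*$, all training inputs lie in $\Omega$. Therefore $\operatorname{err}(h)\le Pg_h^2$ and

$$P_ng_h^2\le\frac1N\sum_i\min\{1,|h(x_i)-f_0(x_i)|^2\}+\frac{2m}N.$$

This proves the lemma on the grid. Off the grid, write $h(x)=\sqrt w\,g(x/\ell)$ with $\|g\|_H=\|h\|_k$. Rounding $(w,\ell)$ while keeping $g$ changes $h$ by at most $1/N$ on the cube, and changes $d(K)$ by at most one. □

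## E Convergence Results

### E.1 Proof of Theorem 1(i)

*Step 1: a good parameter exists.* Let $s>\sigma_0^2$. Translates of $k_0$ span a dense subspace of $L^2(P_x)$. So some finite combination $h$, with centres $Z_0$, has $\mathbb E(y-h(x))^2<s$. Take $\sigma^2=s$ and $\ell=(1,\dots,1)$.

- When $M\ge|Z_0|$, take $Z=Z_0$ and $w=N^{-1/2}$. Then $\|h\|_b^2\le\|h\|_H^2/w=o(N)$.
- Along the remaining $N$, condition (C) gives $tN\to\infty$. Take $Z=\emptyset$ and $w=(tN)^{-1/2}$. Then $\|h\|_b^2=\|h\|_H^2/(tw)=o(N)$.

In both cases $\Pi\le wN=o(N)$ by (4), and $F\le Ns$ w.h.p. Thus, w.h.p.,

$$\inf_\theta\Phi\le N\log s+N+o(N). \tag{12}$$

Steps 2–4 assume $\sigma_0>0$.

*Step 2: truncation.* Fix a small $\zeta>0$. Let $\xi'$ be the noise clipped at $\pm a$ and then conditionally centred. Take $a$ so large that $\mathbb E(\xi_i-\xi_i')^2\le\zeta^2\sigma_0^2$. Clipping is 1-Lipschitz, so $\operatorname{Var}(\xi'\mid x)\le\min\{a^2,\operatorname{Var}(y\mid x)\}$.

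For large $N$, Lemma 3 applies to $Y'=f_0+\xi'$ with an $\eta$ that does not depend on $\zeta$. If $\Lambda<\infty$, take $1/\Lambda<u<1/\Lambda(P)$ and use (B). If $\Lambda=\infty$, then $t\to0$, and we take $u=\mathbb E\xi_i'^2/(2a^2)$ and $\eta=1/4$.

Let $F'$ be the fit term for $Y'$. We have $|\sqrt F-\sqrt{F'}|\le\|\xi-\xi'\|$. When $\mathrm{df}\le N$, we also have $F'\ge\frac\eta2\|\xi'\|^2$, and so $\log F\ge\log F'-C_\eta\zeta$ w.h.p. Since $\zeta$ is arbitrary, uniformly over $\mathrm{df}\le N$,

$$N\log(F/N)\ge N\log\sigma_0^2-(1-\eta/2)\Pi-o_P(N). \tag{13}$$

*Step 3: the learned penalty is small.* By (6) and (13), on $\{\mathrm{df}\le N\}$,

$$\Phi\ge N\log\sigma_0^2+N+\tfrac\eta2\Pi-o_P(N).$$

If $\mathrm{df}(\theta)>N$, choose $c$ with $\mathrm{df}(\theta_c)=N$. Then $\Phi(\theta)\ge\Phi(\theta_c)$ by (6), and $\Pi(\theta_c)\ge N$ by (4). By (12), such a $\theta$ is suboptimal by at least $\eta N/2-o_P(N)$.

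A near-maximizer therefore has $\mathrm{df}\le N$ w.h.p., and $\Pi=o_P(N)$. Now (6), (12) and (13) give $F/N\to\sigma_0^2$. They also show that the first inequality in (6) is tight up to $o_P(N)$. This forces $\hat\sigma^2\to\sigma_0^2$.

*Step 4: prediction.* Let $h\in\{\hat f^b,\hat f^k\}$. By (7), w.h.p.,

$$\|Y'-h\|_X^2+\|h\|_k^2\le\big(\sqrt F+\|\xi-\xi'\|\big)^2\le\|\xi'\|^2+C\zeta\sigma_0^2N,$$

with an absolute constant $C$. Apply (10) to $\xi'$, use $d(K)\le\Pi=o_P(N)$, and let $\zeta\to0$. This gives $\|h-f_0\|_X^2+\|h\|_k^2=o_P(N)$. The first bound of Lemma 4 yields $\operatorname{err}(h)\to0$.

*Step 5: noiseless data.* If $\sigma_0=0$, then $\Lambda=\infty$ and $t\to0$. By (12), $\Phi(\hat\theta)/N\to-\infty$. Hence $\hat\sigma^2\to0$ and $F=o_P(N)$. By (7), $\|h-f_0\|_X^2+\|h\|_k^2=o_P(N)$.

If $\mathrm{df}(\hat\theta)>2N$, choose $c$ with $\mathrm{df}(\hat\theta_c)=2N$. By (6), this lowers $\Phi$ by at least $N\log c$, so $c=1+o_P(1)$. Thus $\mathrm{df}(\hat\theta)\le3N$ w.h.p. For each fixed $u\in(0,1)$, (5) now gives $d(uK)\le M+3uN$. Apply Lemma 4 to the kernel $uk$, and let $u\to0$. □

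*Proof of the Remark.* If $tN$ is bounded, then (5) and Step 3 give $\|tR\|\le e^{t\Pi}-1=o_P(1)$. Hence $\|\hat f^b-\hat f^q\|_X\le\|tR\|\,\|Y\|=o_P(\sqrt N)$, and Lemma 4 applies to $\hat f^q$. If $tN\to\infty$, Step 1 attains (12) with $Z=\emptyset$. By Step 3, some near-maximizer then has $Z=\emptyset$. □

### E.2 Proof of Theorem 4

Put $m=(tN)^{D/(2\beta+D)}$, so that $Nm^{-2\beta/D}=m/t$. Put $\varrho=(m/t+M)(\log N)^{D+1}$. We may assume $\varrho\le N/\log N$, since otherwise the claim is trivial.

Extend $f_0$ to a compactly supported $C^\beta$ function. Let $h$ be its smooth frequency truncation at $|\omega|\asymp m^{1/D}$. Then $\|h-f_0\|_\infty\le Cm^{-\beta/D}$. Take $Z=\emptyset$ and $\sigma^2=\|\xi\|^2/N$, so that $b=tk$ and $\Pi=t^{-1}\log|I+tK|$.

*Smooth kernel.* Take $tw=1$ and all length-scales equal to $m^{-1/D}$. The Fourier formula for the RKHS norm gives $\|h\|_b^2\le Cm$. Split the domain into $O(m)$ cubes of side $m^{-1/D}$. On each cube, truncating the rescaled expansion in the functions $E_j$ at degree $\log N$ leaves variance $O(1/N)$. Fischer's determinant inequality gives $\log|I+tK|\le Cm(\log N)^{D+1}$.

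*Non-smooth kernel.* Take $tw=m^{1+2\nu/D}/N$ and unit length-scales. With $s=\nu+D/2>\beta$, we have $\|h\|_{H^s}^2\le Cm^{2(s-\beta)/D}$, so $\|h\|_b^2\le Cm/t$. Conditioning $k_0$ on a regular grid of $O(m)$ points leaves variance at most $Cm^{-2\nu/D}$ [Wendland, 2005]. Hence $\log|I+tK|\le Cm\log N$.

In both cases $F\le\|\xi\|^2+O_P(\varrho)$ and $\Pi=O(\varrho)$. Therefore

$$\inf\Phi\le N\log(\|\xi\|^2/N)+N+O_P(\varrho).$$

Repeat Step 3, using Lemma 3 directly with $\limsup t<u<1/\Lambda(P)$. At $\hat\theta$ we obtain $\Pi=O_P(\varrho)$ and $F\le\|\xi\|^2+O_P(\varrho)$. By (7) and (10), both predictors satisfy $\|\hat f-f_0\|_X^2+\|\hat f\|_k^2=O_P(\varrho)$. The second bound of Lemma 4 gives $\operatorname{err}=O_P(\varrho\log^4N/N)$. □

## F Necessity

All inputs in this appendix lie on the first coordinate axis, and $\pm$ denotes an independent fair sign.

### F.1 A Flat Spectrum Forces a Short Length-scale

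**Lemma 5.** *Let $x_1,\dots,x_n$ be independent and uniform on $[1/4,1/2]$, with $n\asymp N$. For each $s^*>0$ there are $\eta_0,C>0$ such that, for each fixed $\eta\in(0,\eta_0)$, the following holds w.h.p. for all $w_1\le T^2$ and $\ell_1>0$. If all but $\eta n$ eigenvalues of $G=[w_1k_0((x_i-x_j)/\ell_1)]$ lie in $[s^*/2,2s^*]$, then $w_1\le C$ and $n\ell_1\le C\eta$.*

*Proof.* Put $A=n\ell_1$. Let $\hat k$ be the spectral density of $k_0$ on the axis, which is proportional to $e^{-\omega^2/2}$ or $(1+\omega^2)^{-\nu-1/2}$. Then $G=w_1\int e_\omega e_\omega^*\,\hat k(\omega)\,d\omega$, where $e_\omega=(e^{i\omega x_j/\ell_1})_j$.

Let $p=\lfloor n/4\rfloor$, and let $U$ project orthogonally to the values of polynomials of degree less than $p$. Taylor's theorem gives $\|Ue_\omega\|^2\le ne^{-2p}$ for $|\omega|\le A/40$. We also have $s^*/2\le\lambda_{2p}(G)\le\operatorname{Tr}(UGU)/p$ and $T^2e^{-2p}\to0$. So, for large $n$,

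$$w_1\int_{|\omega|>A/40}\hat k\ \ge\ s^*/20. \tag{14}$$

Next we use the method of Ingham [1936]. Fix $\vartheta\in(0,1)$. Counting occupied bins shows that, w.h.p., at least $\vartheta n/10$ inputs are mutually $1/(\vartheta n)$-separated. Put $\Omega=\max\{1,2\pi\vartheta A\}$. We have $\hat k(\omega)\ge\hat k(\Omega)(1-|\omega|/\Omega)_+$. On the separated inputs, the matrix generated by this triangular function has diagonal $\Omega$. Its off-diagonal row sums are at most $2\Omega\sum_{j\ge1}(\pi j)^{-2}=\Omega/3$. For $\eta<\vartheta/10$, interlacing therefore gives

$$w_1\,\Omega\,\hat k(\Omega)\le3s^*. \tag{15}$$

Together, (14) and (15) imply $\Omega\hat k(\Omega)\big/\int_{|\omega|>A/40}\hat k\le60$. As $A\to\infty$, this ratio tends to a constant times $\vartheta^{-2\nu}$ for the Matérn kernel. For the SE kernel it tends to infinity if $2\pi\vartheta<1/40$. Fixing $\vartheta$ small thus forces $A\le C$. Then (15) gives $w_1\le C$.

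Finally, counting doubly occupied bins shows that, w.h.p., there are $p'\ge2\eta n$ disjoint pairs of inputs at distance at most $2\eta/n$. Compress $G$ to the span of their normalized difference vectors. The trace is at most $p'w_1(1-k_0(2\eta/A))$. It is at least the sum of the $p'$ smallest eigenvalues of $G$, which is at least $p's^*/4$. Hence $1-k_0(2\eta/A)$ is bounded below by a constant independent of $\eta$, and $A\le C\eta$. □

### F.2 Failure of (A) or (B)

We treat two cases together.

- If (A) fails, pass to a subsequence with $M\ge\mu N$ for some $\mu>0$. Put $u=u_0=1$ and $M'=0$.
- If (A) holds and (B) fails, pass to a subsequence with $t\to u_0>1/\Lambda$. Put $u=t$ and $M'=M$.

Choose $V\in(1/u_0,\Lambda)$. Choose $p_1\in(0,1/4)$ so small that $u_0V>1-p_1+p_1V$, and that $3p_1<\mu$ in the first case. For $0<p_2<p_1$, define $P$ as follows.

| Probability | Input | Response |
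|---|---|---|
| $1-p_1-p_2$ | $0$ | $\pm1$ |
| $p_1$ | uniform on $I_1=[1/4,1/2]$ | $\pm\sqrt V$ |
| $p_2$ | uniform on $I_2=[3/4,1]$ | $1\pm1$ |

Then $\Lambda(P)\le V<\Lambda$, and $f_0$ has a smooth version. The constants below do not depend on $p_2$. The function

$$\psi(a)=\log(1-p_1+p_1Ve^{-a})+p_1a/u_0,\qquad a\ge0,$$

is strictly convex, tends to infinity, and has $\psi'(0)<0$. Let $a^*>0$ be its minimizer, and put $s^*=e^{a^*}-1$.

*Upper bound on the objective.* Take length-scales $N^{-3}$, $w=s^*/u$ and $\sigma^2=F/N$. In the first case let $Z$ contain all distinct inputs, which is allowed w.h.p. In the second case let $Z=\emptyset$. Either way, $B=uK$ and $\Pi=u^{-1}\log|I+uK|$.

W.h.p., distinct inputs are at least $N^{-5/2}$ apart. So $K/w$ consists of a block of ones and an identity block, up to superpolynomially small entries. Evaluating (3) gives

$$\inf\Phi/N-1\le\psi(a^*)+Cp_2+o_P(1). \tag{16}$$

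*Lower bound on the objective.* For any $\theta$, let $s_1\ge\dots\ge s_n$ be the eigenvalues of $uK$ restricted to the inputs in $I_1$. Put $a_i=\log(1+s_i)$.

In the ridge identity, drop the observations in $I_2$ and minimize freely over $h(0)$. Apply Lemma 2 on $I_1$, with $f=0$, $\Sigma=VI$ and $\epsilon$ arbitrarily small. In the first case, use $B\preceq K$ and apply the lemma with $t=1$ and no inducing points. Uniformly in $\theta$,

$$F\ge(1-p_1-p_2)N+V\sum_ie^{-a_i}-o_P(N).$$

By (4) or (5), together with interlacing, $\Pi\ge u^{-1}\sum_{i>M'}a_i$.

Let bars denote averages over $M'<i\le n$. Insert the last two bounds into (6) and compare with (16). At a near-maximizer, $\bar a$ is bounded w.h.p., and for some $c>0$,

$$\big[\psi(\bar a)-\psi(a^*)\big]+c\big[\overline{e^{-a}}-e^{-\bar a}\big]\le Cp_2+o_P(1).$$

Both brackets are nonnegative. For small $p_2$, the first keeps $\bar a$ close to $a^*$. The second is the average of the nonnegative terms $e^{-a_i}-e^{-\bar a}+e^{-\bar a}(a_i-\bar a)$, so it keeps most $a_i$ close to $\bar a$. Given $\eta>0$, we can therefore fix $p_2$ so that, w.h.p., all but $\eta n$ of the $s_i$ lie in $[s^*/2,2s^*]$. Lemma 5 then gives $wN\ell_1\le C\eta$.

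*Failure of prediction.* Each of the three predictors $h$ satisfies $\|h\|_k^2\le\|Y\|^2\le CN$, by (7). On the axis, the integral operator of $k$ has norm $2\pi\hat k(0)w\ell_1$. Hence

$$\int_{\mathbb R}h(x_1,0,\dots,0)^2\,dx_1\le Cw\ell_1\|h\|_k^2\le C\eta.$$

Choose $\eta$ so that this is at most $1/32$. Then $|h|\le1/2$ on at least half of $I_2$, where $f_0=1$. Thus $\operatorname{err}(h)\ge p_2/8$ w.h.p. □

### F.3 Failure of (C)

Pass to a subsequence on which $M\le m$ and $tN\le m$, for a fixed integer $m$.

The Pfaffian closure of the real field is o-minimal [Speissegger, 1999], and it defines the exponential function. It also defines the Bessel function $K_\nu$ on $(0,\infty)$, because $K_\nu'/K_\nu$ solves a Riccati equation with rational coefficients. So the sums of $m$ kernel translates form a definable family, with coefficients, centres and length-scales as parameters. By uniform finiteness in o-minimal structures, there is an $n$ such that no such sum takes strictly alternating signs at $n$ ordered points of the axis.

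Let $x$ be uniform on $n$ points of the axis in $[0,1]^D$, and let $y=(-1)^j\epsilon\pm1$ at the $j$-th point. Then $\Lambda(P)=1$. Let $\bar Y$ replace each response by the mean response at its input. Both $B$ and $R$ annihilate $Y-\bar Y$, so $F\ge\|Y-\bar Y\|^2=N+o_P(N)$.

The choice $v=0$, $\sigma^2=1+\epsilon^2$ has $\Phi=N\log(1+\epsilon^2)+N+o_P(N)$. By (6), a near-maximizer has $\Pi\le2\epsilon^2N$ w.h.p. By (5), $\|tR\|\le e^{2m\epsilon^2}-1$. Therefore, w.h.p.,

$$\|\hat f^b-\hat f^q\|_X=\|tR(I+B)^{-1}\bar Y\|\le2\epsilon\big(e^{2m\epsilon^2}-1\big)\sqrt N.$$

W.h.p., each support point is observed at least $N/(2n)$ times. For $\epsilon$ small in terms of $m$ and $n$, it follows that $|\hat f^b-\hat f^q|\le\epsilon/2$ at every support point.

The function $\hat f^q$ is a sum of at most $m$ translates. At some support point it therefore vanishes or has the wrong sign. At that point $|\hat f^b-f_0|\ge\epsilon/2$, so $\operatorname{err}(\hat f^b)\ge\epsilon^2/(4n)$ w.h.p. This completes the proof of Theorem 1. □
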